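# Measuring Diversity: Axioms and P-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how cheaply a reliable diversity measure can be computed. Mironov and Prokhorenkova (2025) proposed three axioms for such measures (monotonicity, uniqueness, and continuity) and asked whether all measures satisfying them are NP-hard. We prove that all of them are P-hard, provided that polynomially many bits suffice to tell a near-duplicate from a new object. Thus, unless P = NC, none of these measures has an efficient parallel algorithm. First, we show that every measure with the three properties separates graphs containing a $(k+1)$-clique from $k$-colorable graphs. Then, we prove that this separation problem is P-complete under logspace reductions. The latter result also applies to every graph parameter between the clique number and the chromatic number. Finally, we show that the condition on precision cannot be dropped, and that no measure satisfying the axioms can be updated from a summary of $o(n^2)$ bits.

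## 1 Introduction

Diversity measures are used to evaluate generative models, recommender systems, and datasets. Since the collections are often large, the popular measures are built from operations that parallelize well: sums and extrema of distances, determinants, and eigenvalues. Mironov and Prokhorenkova (2025) found that each of the popular measures violates at least one of three natural axioms. They also gave two measures that satisfy the axioms, both NP-hard, and asked whether such hardness is unavoidable.

A lower bound of this kind has to hold for a measure about which nothing is known except the axioms. In particular, the reduction cannot use a formula for the measure. In this paper, we prove such a bound. We work in the original setup, where the input is a matrix of pairwise distances that need not satisfy the triangle inequality.

First, we turn a graph into a collection in which adjacent vertices are far apart and all other pairs are close. We show that the axioms alone force a graph with a $(k+1)$-clique to be more diverse than any $k$-colorable graph. Then, we prove our main technical result: telling these two kinds of graphs apart is as hard as any problem solvable in polynomial time. It follows that every measure with the three properties and polynomial precision is P-hard. So, however much the two known examples are improved, they cannot become as parallelizable as the measures used today, unless P = NC. Finally, we discuss the limits of this result and apply the same approach to a second question of Mironov and Prokhorenkova, on updating diversity when one object changes.

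## 2 Axiomatic Approach and Its Complexity

In this section, we recall the axioms, specify the computational problem, and review what is known about it.

### 2.1 Axioms for Diversity

Let $D_n$ be the set of symmetric nonnegative $n\times n$ matrices with zero diagonal in which $d_{ij}=0$ implies that rows $i$ and $j$ are equal. Objects at distance zero are *duplicates*. A diversity measure is a permutation-invariant function $\mathrm{Div}\colon D_n\to\mathbb R$, given for each $n$. No relation between different $n$ is assumed. We call a measure *axiomatic* if it has the following properties.

**Axiom 1 (Monotonicity).** If $A\ge B$ entrywise and $A\ne B$, then $\mathrm{Div}(A)>\mathrm{Div}(B)$.

**Axiom 2 (Uniqueness).** Diversity strictly increases when an object that has a duplicate is replaced with an object distinct from all the remaining ones.

**Axiom 3 (Continuity).** $\mathrm{Div}$ is continuous on $D_n$.

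Take $k$ objects at pairwise distance $1$ and add $n-k$ duplicates of them. By Proposition 6.1 of Mironov and Prokhorenkova (2025), Axioms 2 and 3 imply that the diversity does not depend on which objects are duplicated. We denote this value by $L_k$. Uniqueness gives $L_1<L_2<\dots<L_n$.

### 2.2 Formal Definition of the Problem

Distances are written as finite binary expansions. We prove hardness already for deciding which of two collections is more diverse.

**Definition 2.1.** In the *comparison problem* for $\mathrm{Div}$, we are given $A,B\in D_n$ and an integer $b$ in unary. We have to distinguish $\mathrm{Div}(A)\ge \mathrm{Div}(B)$ from $\mathrm{Div}(A)\le \mathrm{Div}(B)-2^{-b}$, given that one of the two holds.

Evaluating the measure with additive error $2^{-b-3}$ is enough to solve this problem.

The axioms do not say at what numerical scale their effects appear, so we need one quantitative notion. For a graph $G$ on $n$ vertices and $0<\epsilon\le1$, let $D(G,\epsilon)\in D_n$ have distance $1$ between adjacent vertices and $\epsilon$ between distinct non-adjacent vertices. If $G$ is complete $k$-partite, this collection consists of $k$ clusters of near-duplicates.

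**Definition 2.2.** The *precision* $b(n)$ of a measure is the least integer $b\ge1$ such that
$$\mathrm{Div}\big(D(G,2^{-b})\big)\le L_{k+1}-2^{-b}$$
for all $k<n$ and all complete $k$-partite graphs $G$ on $n$ vertices.

In other words, $b(n)$ bits suffice to see that $k$ tight clusters are less diverse than $k+1$ separate objects. The axioms imply that $b(n)$ is finite (Lemma 3.1).

Polynomial precision is a weak requirement, since it permits exponentially small distances and gaps. For instance, it holds if, for some polynomial $q=q(n)$, all gaps $L_{k+1}-L_k$ are at least $2^{-q}$ and
$$|\mathrm{Div}(A)-\mathrm{Div}(B)|\le 2^{q}\|A-B\|_\infty^{1/q}$$
for matrices with entries in $[0,1]$. In this case, $b(n)\le q(2q+1)$.

### 2.3 Lower Bounds in Previous Works

The hardness results we know of concern particular measures. Leinster and Meckes (2016) relate their maximum diversity to the independence number of a graph. Mironov and Prokhorenkova (2025) prove that their measures MultiDimVolume and IntegralMaxClique are NP-hard. Ban et al. (2026) extend this to Euclidean inputs and to approximation. They also construct a measure that satisfies the axioms on Euclidean inputs, with exact algorithms in dimension at most three and a randomized approximation scheme in any dimension.

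Separating cliques from colorings is a classical problem. It is solvable in polynomial time via the theta function (Lovász, 1979; Grötschel et al., 1981), but it requires large monotone circuits (Razborov, 1985; Alon & Boppana, 1987; Tardos, 1988). These bounds do not apply to general parallel algorithms, and we are not aware of an earlier proof that the problem is P-hard.

Our reduction uses several known ideas.

- The graph of mutually consistent local answers is due to Feige et al. (1996).
- Following a computation through its low-degree extension is standard in interactive proofs (Fortnow & Lund, 1993; Goldwasser et al., 2015).
- Fractional cliques in our graph behave like the no-signaling strategies of Kalai et al. (2014). Kalai et al. (2016) used such strategies to prove P-hardness of approximating certain linear programs under polylogarithmic-space reductions, whose output has quasi-polynomial size.
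- Forming a point from consecutive values of a polynomial, with an analysis by predicting the next value, comes from work on extractors and codes (Ta-Shma et al., 2006; Shaltiel & Umans, 2005; Guruswami & Rudra, 2008).

The main work in our proof is to combine these ideas into a reduction of polynomial size.

## 3 Hardness of Measures with All Desirable Properties

In this section, we state the main result and explain the two steps of its proof.

**From axioms to graphs.** The first step extracts from the axioms a task that every measure has to perform.

**Lemma 3.1.** *An axiomatic measure has finite precision. Moreover, let $G$ be a graph on $n$ vertices, $1\le k<n$, and $b\ge b(n)$.*

1. *If $G$ has a clique of size $k+1$, then $\mathrm{Div}(D(G,2^{-b}))\ge L_{k+1}$.*
2. *If $G$ is $k$-colorable, then $\mathrm{Div}(D(G,2^{-b}))\le L_{k+1}-2^{-b}$.*

We prove this lemma in Appendix A. Informally, uniqueness lets us discard everything outside a clique, while monotonicity and continuity let us collapse each color class to a point.

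**From circuits to graphs.** The second step shows that this task is hard.

**Theorem 3.2.** *There is a logspace algorithm that, given a Boolean circuit with its input, outputs a graph $G$ and an integer $1\le k<|V(G)|$ with the following properties. If the circuit outputs $1$, then $G$ has a clique of size $k+1$. If it outputs $0$, then $G$ is $k$-colorable.*

Circuit evaluation is P-complete under logspace reductions (Ladner, 1975). Hence, every graph parameter between the clique number and the chromatic number is P-hard to compute, even with additive error $1/3$.

The proof is in Appendix B; here we give the intuition. For a circuit with $T$ gates, we list polynomially many *views*, each consisting of $O(\log T)$ bits of information about the gate values. The vertices of the graph are the possible contents of the views, and consistent contents are adjacent. An accepting computation gives a clique with one vertex per view. To get a coloring for a rejecting computation, it suffices to show that even a *fractional* clique falls short of this size by $1/\mathrm{poly}(T)$.

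A nearly full fractional clique assigns approximate probabilities to events such as "gate $t$ has the wrong value". A gate can be wrong only if one of its two inputs is. However, this bound doubles at every layer and gives only an exponentially small gap. We therefore track a short random linear *sketch* of the first $t$ gates. If a gate is wrong, then the sketch is almost surely wrong already, so the probability of a wrong sketch grows by a factor of at most $1+1/T$ per gate.

The difficulty is that the sketch may use only $O(\log T)$ random bits, and its reliability has to be proved by looking at $O(\log T)$ bits at a time. Evaluating a multilinear extension at a random point needs about $\log^2T$ random bits. A univariate fingerprint has a short seed, but its analysis involves all $T$ coefficients at once. We first build a suitable sketch for short vectors, and then apply the same random copies of it along every axis of an array.

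**Main result.** Combining the two steps, we get the following theorem.

**Theorem 3.3.** *For every axiomatic diversity measure with polynomial precision, the comparison problem is P-hard under logspace many-one reductions. In particular, if some such measure can be evaluated to a given number of bits in NC, then $\mathrm P=\mathrm{NC}$.*

*Proof.* Fix a polynomial $q$ with integer coefficients such that $q(n)\ge b(n)$. Given a circuit, construct $G$ and $k$ by Theorem 3.2, and put $n=|V(G)|$ and $b=q(n)$. Let $A=D(G,2^{-b})$, and let $B$ consist of $k+1$ objects at pairwise distance $1$ and $n-k-1$ duplicates. By Lemma 3.1, $\mathrm{Div}(A)\ge\mathrm{Div}(B)$ if the circuit outputs $1$, and $\mathrm{Div}(A)\le\mathrm{Div}(B)-2^{-b}$ otherwise. ∎

Note that the reduction depends on the measure only through the polynomial $q$.

## 4 Discussion

We first show that Theorem 3.3 needs a condition on precision, unless all of P can be solved in logarithmic space.

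**Proposition 4.1.** *There is an axiomatic measure that can be evaluated exactly in space logarithmic in the input length.*

We prove this in Appendix C.1. The example is an artifact of the encoding. It treats near-duplicates as entirely new objects until their distance drops below $2^{-2^n}$, and by then the input is long enough to allow exhaustive search.

Next, we consider updates. Mironov and Prokhorenkova (2025, Proposition 6.2) show that an axiomatic measure is not the sum of a function of one object's distances and a function of the remaining objects. They leave other ways of aggregation open. Some bound on the size of the second term is needed for the question to make sense, since one real number can encode the whole matrix. We show that, whatever the aggregation, this term has to store a constant fraction of the matrix.

**Proposition 4.2.** *Let $n\ge4$ and $m=\lfloor (n-1)/3\rfloor$. Suppose that an axiomatic measure has the form*
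$$\mathrm{Div}(X)=F\big(d_{12},\dots,d_{1n},\,\Sigma(x_2,\dots,x_n)\big)$$
*for arbitrary functions $F$ and $\Sigma$. Then $\Sigma$ takes at least $2^{m^2}$ values on collections whose pairwise distances all belong to $\{2^{-b(n)},1\}$.*

The proof is in Appendix C.2 and needs no assumption on precision or complexity classes. For comparison, the average distance can be updated on these collections from a summary of $O(\log n)$ bits.

**Scope of the lower bound.** Theorem 3.3 is asymptotic, and the constants in the reduction are very large. The hard instances violate the triangle inequality, so the theorem does not cover measures defined only on metric or Euclidean inputs. It also does not rule out sequential polynomial time. In fact, Theorem 3.2 cannot be strengthened to NP-hardness unless P = NP, since the theta function solves the separation problem.

## 5 Conclusion

In this paper, we showed that the diversity axioms have a computational cost that does not depend on the choice of a measure. Any measure satisfying them separates cliques from colorings, and this problem is P-complete. Hence, every such measure with polynomial precision is P-hard. Unless P = NC, a measure with an efficient parallel algorithm has to give up an axiom, give up polynomial precision, or restrict the admissible distances.

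## A Proof of Lemma 3.1

**Finite precision.** Let $G$ be complete $k$-partite with nonempty parts. As $\epsilon\to0$, the matrix $D(G,\epsilon)$ converges in $D_n$ to a collection of $k$ objects at distance $1$ with duplicates. By continuity, its diversity tends to $L_k<L_{k+1}$. There are finitely many such graphs on $n$ vertices, so $b(n)$ is finite. By monotonicity, the inequality in Definition 2.2 holds for all $b\ge b(n)$.

**Cliques.** Fix a clique of size $k+1$ and replace every object outside it with a duplicate of a clique member. The resulting diversity is $L_{k+1}$. Now restore the original objects one at a time. Each step replaces a duplicate with a new object, so by uniqueness it increases diversity.

**Colorings.** A $k$-colorable graph $G$ on $n>k$ vertices is a spanning subgraph of a complete $k$-partite graph $G'$. Then $D(G,2^{-b})\le D(G',2^{-b})$ entrywise, and the claim follows from monotonicity and Definition 2.2. ∎

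## B Proof of Theorem 3.2

### B.1 Notation

We may assume that the circuit has gates $1,\dots,T$, each being a constant or the NAND of two earlier gates, and that gate $T$ is the output. The *equation* of gate $t$ is $c_t=0$, $c_t=1$, or $c_t=1-c_ac_{a'}$, where $a,a'<t$ are its inputs.

Let $h$ be the least integer such that $h\ge6^5$ and
$$\Lambda:=h^{h^5}\ge T.$$
Let $p$ be the least prime with $p\ge h^7$, so that $p\le2h^7$. Put $\mathbb F=\mathbb F_p$ and $I=\{0,\dots,h-1\}\subset\mathbb F$. By the minimality of $h$, we have $\Lambda=O(T^2)$. Thus, a list of $O(h^5)$ field elements occupies $O(\log T)$ bits.

A *form* is a linear function $\mathbb F^T\to\mathbb F$, and $e_t$ is the form $c\mapsto c_t$. An *event* is a subset of $\mathbb F^T$. Let $c^*\in\mathbb F^T$ be the vector of true gate values. For a form $v$, the event "$v$ is wrong" is $\{c: v(c)\ne v(c^*)\}$, and its complement is "$v$ is right". A list of forms is right if all its members are right, and wrong otherwise. The vector $c^*$ is used only in the analysis.

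### B.2 The Sketch

**Keys and seeds.** A *key* is a tuple $(Q,u_1,\dots,u_h)$, where $Q$ is a univariate polynomial over $\mathbb F$ of degree less than $2h$ and $u_i\in\mathbb F$. Its *points* are
$$\big(Q(u_i+1),\dots,Q(u_i+h)\big)\in\mathbb F^h,\qquad i=1,\dots,h.$$
The sketch has six stages. A *seed* $s$ consists of $2h^4$ keys for each stage, which is $36h^5$ field elements in total. Let $S_\kappa$ be the list of the $2h^5$ points of the keys of stage $\kappa$, with repetitions kept. Expectations over keys and seeds refer to the uniform distribution.

**Stages.** Put
$$(B_1,\dots,B_6)=(h^4,\ 6h^3,\ 6^2h^2,\ 6^3h,\ 6^4,\ 1).$$
Then $B_\kappa\le h^4$, $\sum_\kappa B_\kappa\le2h^4$, and $6B_\kappa\le hB_{\kappa+1}$ for $\kappa<6$.

Stage $\kappa$ receives a list of at most $h^{hB_\kappa}$ forms, pads it with zero forms, and indexes it lexicographically by $(I^h)^{B_\kappa}$. Let $f_\kappa$ be the polynomial on $(\mathbb F^h)^{B_\kappa}$ that interpolates this array and has degree less than $h$ in each of its $hB_\kappa$ variables. Its coefficients and values are forms. The stage outputs the list
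$$f_\kappa(y_1,\dots,y_{B_\kappa}),\qquad y_1,\dots,y_{B_\kappa}\in S_\kappa,$$
ordered by the positions of the $y_i$ in $S_\kappa$. For $\kappa<6$, the output has length $(2h^5)^{B_\kappa}\le h^{6B_\kappa}\le h^{hB_{\kappa+1}}$, and we pass it to the next stage.

At *time* $t\in\{0,\dots,T\}$, the input of the first stage is $(e_1,\dots,e_t)$. The *sketch* $K_t(s)$ is the output of the last stage, a list of $2h^5$ forms. We use two properties of this construction.

- The polynomial $f_\kappa$ depends only on $t$ and on the keys of earlier stages.
- By linearity, each value of $f_\kappa$ at time $t$ differs from the corresponding value at time $t-1$ by a multiple of $e_t$. At time $0$, all values are zero.

**Addresses.** An *address* $\alpha$ consists of a stage $\kappa$, a number $0\le\ell<B_\kappa$, a sequence of $\ell$ positions in $S_\kappa$, and points $w_{\ell+1},\dots,w_{B_\kappa}\in I^h$. There are at most $2h^4\Lambda$ addresses. Given $t$ and $s$, let $y_1,\dots,y_\ell$ be the points at these positions, and put
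$$f(Z)=f_\kappa(y_1,\dots,y_\ell,Z,w_{\ell+2},\dots,w_{B_\kappa}),\qquad \iota=w_{\ell+1}.$$
We call $f$ the *slice* of $\alpha$ and $f(\iota)$ its *entry*. The $2h^5$ forms $f(y)$ with $y\in S_\kappa$ are its *children*.

Each child is either a member of the sketch or the entry of another address, determined by $\alpha$ and the position of $y$. Indeed, if $\ell+1=B_\kappa$ and $\kappa<6$, then the child is an input of the next stage. Passing to children repeatedly, we reach the sketch in at most $2h^4$ steps. For $a\le t$, the form $e_a$ is the entry of a first-stage address with $\ell=0$.

**Probes.** For a polynomial $Q$ of degree less than $2h$, the *$Q$-probes* of $(f,\iota)$ are the forms
$$f\big(Q(u+1),\dots,Q(u+j-1),\,r,\,\iota_{j+1},\dots,\iota_h\big),\qquad 1\le j\le h,\quad u,r\in\mathbb F.$$
For fixed $j$, this expression has degree less than $2h^3$ in $u$ and less than $h$ in $r$. Hence, all $Q$-probes are linear combinations of the $2h^5$ *basic* ones, those with $0\le u<2h^3$ and $r\in I$.

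### B.3 The Graph

We introduce a *view* for every time $t\ge1$, seed $s$, address $\alpha$, and index $1\le\rho\le2h^4$. It is the following list of at most $9h^5$ forms:

- $e_t$, and $e_a$ for each input $a$ of gate $t$;
- the sketches $K_{t-1}(s)$ and $K_t(s)$;
- the entry of $\alpha$ at times $t-1$ and $t$, and its children at time $t$;
- the basic $Q$-probes of $\alpha$ at time $t$, where $Q$ comes from the $\rho$-th key of the stage of $\alpha$.

A *cell* of a view is a nonempty subset of $\mathbb F^T$ obtained by prescribing the values of all its forms. A cell is *legal* if these values satisfy the equation of gate $t$ and, when $t=T$, also $c_T=1$.

The vertices of the graph $G_0$ are the pairs (view, legal cell of this view). Two distinct vertices are adjacent if their cells intersect. Let $J$ be the number of views and $N$ the number of vertices.

**Logarithmic space.** A view and a vertex are each described by $O(\log T)$ bits, so $J$ and $N$ are polynomial in $T$. A value of $f_\kappa$ is a sum of the inputs of stage $\kappa$, each multiplied by a product of at most $h^5$ values of univariate Lagrange polynomials. Thus, the coefficient of $e_a$ in any listed form can be computed by a recursion of depth six with $O(\log T)$ bits per level.

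Testing whether prescribed values define a cell, or whether two cells intersect, amounts to testing solvability of at most $18h^5$ linear equations. Such a system is solvable if and only if every linear combination with zero left-hand side has zero right-hand side. We can enumerate all $p^{O(h^5)}$ combinations in logarithmic space. Hence, $G_0$ is constructible in logarithmic space.

**Accepting circuits.** If $c_T^*=1$, then in every view the cell containing $c^*$ is legal. These cells form a clique of size $J$.

### B.4 Fractional Cliques

A *fractional clique* assigns nonnegative weights to the vertices so that every independent set has weight at most $1$. Fix a fractional clique of $G_0$ and write its total weight as $J-\delta$. The vertices of one view form an independent set. Therefore, $\delta\ge0$, and every view has weight between $1-\delta$ and $1$. Our goal is to prove that $\delta\ge1/(8\Lambda^3)$ if $c^*_T=0$.

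An event $A$ is *visible* in a view $V$ if it is a union of cells of $V$. In particular, this holds if $A$ is determined by linear combinations of the forms of $V$. In this case, let $\mu_V(A)$ be the total weight of the legal cells of $V$ contained in $A$. Let $\mu(A)$ be the maximum of $\mu_V(A)$ over the views in which $A$ is visible. Note that $\mu(A)$ depends only on the set $A$, and $\mu(\varnothing)=0$.

The function $\mu$ need not come from a probability distribution. We reason about it using the following rule.

**Lemma B.1.** *Let the events $A_1,\dots,A_m$ and $C_1,\dots,C_{m'}$ be visible in one view $V$, and let $\lambda_j\ge0$. If $\frac1m\sum_i\mathbf 1_{A_i}\le\sum_j\lambda_j\mathbf 1_{C_j}$ on all legal cells of $V$, then*
$$\frac1m\sum_i\mu(A_i)\le\sum_j\lambda_j\,\mu(C_j)+\delta.$$

*Proof.* Suppose that $A$ is visible in both $V$ and $V'$. The legal cells of $V'$ inside $A$ and the legal cells of $V$ outside $A$ are pairwise disjoint, so they form an independent set. Its weight is at least $\mu_{V'}(A)+1-\delta-\mu_V(A)$ and at most $1$. Hence,
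$$\mu_V(A)\le\mu(A)\le\mu_V(A)+\delta.$$
It remains to sum the assumed inequality over the legal cells of $V$ with their weights. ∎

### B.5 Reliability of the Sketch

We show that errors survive one key, then all keys applied to one slice, and then the whole sketch.

**Lemma B.2.** *Fix a slice $f$ with its point $\iota$, and an event $A$ contained in "$f(\iota)$ is wrong". Suppose that for every $Q$ of degree less than $2h$ there is a view in which $A$ is visible and whose forms span all $Q$-probes of $(f,\iota)$. For a key $\sigma$, let $A^\sigma$ be the event that $A$ holds and $f$ is right at all points of $\sigma$. Then*
$$\mathbb E_\sigma\,\mu(A^\sigma)\le h^{-3h}\mu(A)+3hp\,\delta.$$

*Proof.* For $c\in\mathbb F^T$, let $\Delta_c(Z)=f(Z)(c-c^*)$. This is a polynomial over $\mathbb F$ of degree less than $h$ in each variable. Given $Q$ and $c$, define for $0\le j\le h$
$$P_j(u)=\Delta_c\big(Q(u+1),\dots,Q(u+j),\iota_{j+1},\dots,\iota_h\big).$$
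Each $P_j$ has degree less than $2h^3$. For $1\le j\le h$, $u\in\mathbb F$, and $0\le i\le h$, consider the event
$$A_{j,u,i}=\big\{c\in A:\ P_{j-1}(u+i')\ne0\text{ and }P_j(u+i')=0\text{ for all }0\le i'<i\big\}.$$

*Step 1.* Fix $Q$ and let $c\in A$. Then $P_0$ is a nonzero constant. If $P_h$ is a nonzero polynomial, then $c\in A^\sigma$ for at most a $(2h^3/p)^h$ fraction of the choices of $u_1,\dots,u_h$.

Otherwise, take the least $j$ for which $P_j$ is the zero polynomial. The polynomial $P_{j-1}$ has fewer than $2h^3$ roots, and each root lies in $h$ of the $p$ intervals $\{u,\dots,u+h-1\}$. Since $p>2h^4$, some interval contains no root, so $c\in A_{j,u,h}$ for some $u$.

For fixed $Q$, all these events are determined by $A$ and the $Q$-probes, so they are visible in one view. Lemma B.1 gives
$$\mathbb E_{u_1,\dots,u_h}\,\mu(A^\sigma)\le\Big(\frac{2h^3}{p}\Big)^h\mu(A)+\sum_{j,u}\mu(A_{j,u,h})+\delta.\tag{1}$$

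*Step 2.* Fix $j$, $u$, and $0\le i<h$, and let $Q$ be random. Condition on the values $Q(u+1),\dots,Q(u+i+j-1)$. They determine the event $A_{j,u,i}$. For each $c$, they also determine the polynomial
$$\phi_c(r)=\Delta_c\big(Q(u+i+1),\dots,Q(u+i+j-1),\,r,\,\iota_{j+1},\dots,\iota_h\big).$$
Since $i+j<2h$, the next value $r=Q(u+i+j)$ is still uniform in $\mathbb F$, and
$$A_{j,u,i+1}=\{c\in A_{j,u,i}:\ \phi_c(\iota_j)\ne0,\ \phi_c(r)=0\}.$$
As $r$ varies, we get $p$ events. Each $c$ belongs to fewer than $h$ of them, since $\deg\phi_c<h$.

All $p$ events, as well as $A_{j,u,i}$, are visible in a single view. Indeed, take the view given by any one $Q$ with the conditioned values: its probes include the values of $f$ on the entire line parametrized by $r$. Applying Lemma B.1 and removing the conditioning, we get
$$\mathbb E_Q\,\mu(A_{j,u,i+1})\le\frac hp\,\mathbb E_Q\,\mu(A_{j,u,i})+\delta.$$
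Since $A_{j,u,0}=A$, it follows that $\mathbb E_Q\,\mu(A_{j,u,h})\le(h/p)^h\mu(A)+2\delta$.

*Step 3.* Average (1) over $Q$. The sum has $hp$ terms, so the coefficient of $\delta$ is at most $2hp+1\le3hp$. The coefficient of $\mu(A)$ is at most
$$(2h^3/p)^h+hp\,(h/p)^h\le(2/h^4)^h+2h^{8-6h}\le h^{-3h}.\qquad∎$$

**Lemma B.3.** *For every time $t\ge1$ and address $\alpha$,*
$$\mathbb E_s\,\mu(\text{the entry is wrong and all its children are right})\le\Lambda^{-3}\,\mathbb E_s\,\mu(\text{the entry is wrong})+7hp\,\delta.$$

*Proof.* The $\ell<h^4$ positions in $\alpha$ refer to fewer than $h^4$ of the $2h^4$ keys of its stage. Choose $h^4$ other keys $\sigma_1,\dots,\sigma_{h^4}$ of this stage, and fix the rest of the seed. This fixes the slice $f$, while the chosen keys remain independent and uniform.

Let $A_i$ be the event that $f(\iota)$ is wrong and $f$ is right at all points of $\sigma_1,\dots,\sigma_i$. For fixed $\sigma_1,\dots,\sigma_i$ with $i<h^4$, this event satisfies the assumption of Lemma B.2. Indeed, given $Q$, complete the seed so that $\sigma_{i+1}$ has polynomial $Q$, and take the view whose index $\rho$ points to this key. It contains the entry, all its children, and the basic $Q$-probes. Thus,
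$$\mathbb E\,\mu(A_{i+1})\le h^{-3h}\,\mathbb E\,\mu(A_i)+3hp\,\delta.$$
Iterating, we get $\mathbb E\,\mu(A_{h^4})\le\Lambda^{-3}\mu(A_0)+6hp\,\delta$. The event in the statement is contained in $A_{h^4}$ and is visible in the same view, which costs one more $\delta$ by Lemma B.1. It remains to average over the rest of the seed. ∎

For $t\ge1$, put $W_t=\max_{a\le t}\mu(e_a\text{ is wrong})$.

**Lemma B.4.** *For all $1\le a\le t\le T$,*
$$\mathbb E_s\,\mu\big(e_a\text{ is wrong and }K_t(s)\text{ is right}\big)\le\frac{W_t}{4\Lambda}+\frac{\Lambda^2\delta}{4}.$$

*Proof.* Fix a seed and an address, and let $v_\tau$ be its entry at time $\tau$. If $v_\tau$ is wrong, then $v_{\tau-1}$ or $e_\tau$ is wrong, and these three forms lie in one view. Since $v_0=0$, applying Lemma B.1 for $\tau=1,\dots,t$ gives
$$\mu(v_t\text{ is wrong})\le t(W_t+\delta)\le\Lambda(W_t+\delta).\tag{2}$$

Now work at time $t$ and let
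$$\psi(\alpha)=\mathbb E_s\,\mu\big(\text{the entry of }\alpha\text{ is wrong and }K_t(s)\text{ is right}\big).$$
For a member of the sketch, the analogous event is empty, and we put $\psi=0$. If the entry is wrong, then either all its children are right or one of them is wrong. The entry, its children, and the sketch lie in one view. So Lemma B.1, Lemma B.3, and (2) give
$$\psi(\alpha)\le\Lambda^{-2}W_t+(7hp+2)\delta+\sum_{\alpha'\text{ child of }\alpha}\psi(\alpha').$$
Unroll this inequality, starting from the address of $e_a$. It is applied at most $(2h^5)^{2h^4}\le h^{12h^4}\le\Lambda/4$ times. Since $7hp+2\le\Lambda$, the lemma follows. ∎

### B.6 From the Gap to a Coloring

**The gap.** Let $\Phi_t=\mathbb E_s\,\mu(K_t(s)\text{ is wrong})$. For $a\le t$, the form $e_a$ and the sketch $K_t(s)$ lie in one view. Lemmas B.1 and B.4 give
$$W_t\le\Phi_t+\frac{W_t}{4\Lambda}+\frac{\Lambda^2\delta}{4}+\delta,$$
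and hence
$$W_t\le2\Phi_t+\Lambda^2\delta.\tag{3}$$

Consider a legal cell of a view with time $t+1$ and seed $s$. If all inputs of gate $t+1$ are right, then $e_{t+1}$ is right by the equation of the gate. If $K_t(s)$ is also right, then so is $K_{t+1}(s)$. Thus, $K_{t+1}(s)$ can be wrong only if $K_t(s)$ is wrong, or if $K_t(s)$ is right and one of at most two inputs is wrong. By Lemma B.1, Lemma B.4, and (3), for $1\le t<T$,
$$\Phi_{t+1}\le\Phi_t+\frac{W_t}{2\Lambda}+\frac{\Lambda^2\delta}{2}+\delta\le\Big(1+\frac1\Lambda\Big)\Phi_t+\Lambda^2\delta.$$
The first gate has no inputs and $K_0(s)$ is always right, so $\Phi_1\le\delta$. As $T\le\Lambda$, we obtain $\Phi_T\le3\Lambda^3\delta$, and (3) gives $W_T\le7\Lambda^3\delta$.

Suppose that $c_T^*=0$. Then $e_T$ is wrong on every legal cell of a view with time $T$, so $W_T\ge1-\delta$. Therefore, $\delta\ge1/(8\Lambda^3)$. This holds for every fractional clique of $G_0$.

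**Rounding.** Put $M=8\Lambda^3(N+1)$ and $k=MJ-1$. To obtain $G$, replace every vertex of $G_0$ with a clique of $M$ copies, and join all copies of adjacent vertices. Then add $k+1$ isolated vertices, so that $k<|V(G)|$. This can be done in logarithmic space.

If the circuit outputs $1$, the clique of size $J$ in $G_0$ gives a clique of size $MJ=k+1$ in $G$.

Suppose that the circuit outputs $0$. By linear programming duality, the independent sets $U$ of $G_0$ can be given weights $\lambda_U\ge0$ of total at most $J-1/(8\Lambda^3)$ so that every vertex is covered with weight at least $1$. This program has $N$ covering constraints, so a basic optimal solution has at most $N$ nonzero weights.

Give each set $U$ its own $\lceil M\lambda_U\rceil$ colors. Every vertex of $G_0$ receives at least $M$ colors from the sets containing it, and adjacent vertices receive disjoint sets of colors. Assigning distinct received colors to the copies of each vertex, and any of the colors to the added isolated vertices, we get a proper coloring of $G$. The number of colors is at most
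$$M\Big(J-\frac1{8\Lambda^3}\Big)+N=MJ-1=k.\qquad∎$$

## C Proofs of Propositions from Section 4

### C.1 Proof of Proposition 4.1

We use a truncated variant of IntegralMaxClique (Mironov & Prokhorenkova, 2025). For $t>0$, call a subset of the collection *$t$-separated* if all its pairwise distances are at least $t$. Let $U_t(X)$ be the largest sum of pairwise distances in a $t$-separated subset of $X$. Put $\tau=2^{-2^n}$ and
$$\mathrm{Div}(X)=\frac1\tau\int_0^\tau U_t(X)\,dt.$$
A *transversal* is a subset with one object from each class of duplicates. If $t$ does not exceed any positive distance, then every transversal attains $U_t(X)$.

**Monotonicity.** Let $A\ge B$ and $a_{ij}>b_{ij}$. Clearly, $U_t(A)\ge U_t(B)$ for all $t$. If $b_{ij}>0$, then a transversal of $B$ containing $i$ and $j$ has a strictly larger sum in $A$. If $b_{ij}=0$, then a transversal of $B$ extends to a strictly larger transversal of $A$. In both cases, $U_t(A)>U_t(B)$ for all small $t$.

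**Uniqueness.** A $t$-separated subset contains at most one copy of each object, so it can be chosen to avoid the copy being replaced. Hence, no $U_t$ decreases. For small $t$, the new object strictly increases $U_t$.

**Continuity.** Let $A_i\to A$ in $D_n$. If $t>0$ is not an entry of $A$, then $A_i$ and $A$ eventually have the same $t$-separated subsets, so $U_t(A_i)\to U_t(A)$. The claim follows by bounded convergence.

**Complexity.** If no distance lies in $(0,\tau)$, then $\mathrm{Div}(X)$ is the sum of distances in a transversal, which is computable in logarithmic space. Otherwise, the input has more than $2^n$ bits, so all subsets can be enumerated in logarithmic space. The function $t\mapsto U_t(X)$ changes only at entries of the matrix. Thus, the integral is a sum of $O(n^2)$ products, and the required comparisons and arithmetic also take logarithmic space. ∎

### C.2 Proof of Proposition 4.2

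We call two objects *near* if their distance is $2^{-b(n)}$ and *far* if it is $1$. For a matrix $Z\in\{0,1\}^{m\times m}$, take objects $a_1,\dots,a_m$ and $y_i^0,y_i^1$ for $i=1,\dots,m$. The following pairs are near, and all the others are far:

- any two of $a_1,\dots,a_m$;
- $y_i^0$ and $y_i^1$, for each $i$;
- $a_j$ and $y_i^{Z_{ij}}$, for each $i$ and $j$.

To have exactly $n-1$ objects, we add at most two padding objects that are near everything.

Let $Z\ne Z'$, say $Z_{ij}=1$ and $Z'_{ij}=0$. Add to both collections an object $x_1$ that is near $y_i^1$, all $a_{j'}$ with $j'\ne j$, and the padding objects, and far from the rest. In each case, consider the graph of far pairs.

For $Z$, the objects $x_1$, $a_j$, and $y_{i'}^{1-Z_{i'j}}$ for $i'=1,\dots,m$ form a clique of size $m+2$.

For $Z'$, the graph is $(m+1)$-colorable. The color classes are
$$\{x_1,y_i^1\}\cup\{a_{j'}:Z'_{ij'}=1\},\qquad\{y_i^0\}\cup\{a_{j'}:Z'_{ij'}=0\},\qquad\{y_{i'}^0,y_{i'}^1\}\ \text{ for }i'\ne i,$$
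with the padding objects placed in any class.

By Lemma 3.1, the two collections have different diversity. The distances from $x_1$ are the same in both, so their values of $\Sigma$ differ. Thus, $\Sigma$ takes different values for all $2^{m^2}$ matrices $Z$. ∎
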